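\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\newtheorem{fact}{Fact}

\begin{document}

\title{Voronoi Diagrams of Weakly Smooth Point Sets within a Square
by Sorting: $O(1)$ Deterministic Rounds on the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We consider the deterministic construction of the Voronoi diagram of
$n^2$ points with $O(\log n)$-bit coordinates in a unit square on the
congested clique with $n$ nodes. Jansson, Levcopoulos, and Lingas
proved that if the point set is weakly smooth, then the diagram within
the square and the Delaunay edges dual to it can be found in
$O(\log n)$ rounds. We give a simpler proof, which yields $O(1)$
rounds under the same assumptions. Our protocol sorts the points in
$49$ fixed orders, computes the Voronoi diagrams of runs of $O(n)$
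consecutive points, and sorts once more to combine the results.
\end{abstract}

\section{Introduction}

The \emph{congested clique} of Lotker et al.~\cite{LPPP} is a network
of $n$ nodes, numbered from $1$ to $n$, that work in synchronous
rounds. In one round, an $O(\log n)$-bit message can be sent over
every ordered pair of nodes. Local computation is free, and only the
rounds are counted. In geometric problems, the input consists of $n^2$
points with $O(\log n)$-bit coordinates, $n$ at each node.
Lenzen~\cite{L} showed that this amount of data can be routed and
sorted deterministically in $O(1)$ rounds.

For points drawn uniformly at random from a unit square, Jansson et
al.~\cite{JLLP} constructed the Voronoi diagram within the square in
$O(1)$ rounds with high probability. Arbitrary point sets have been
studied in the related bulk synchronous models. There,
Goodrich~\cite{G} gave a randomized constant-round algorithm, and
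Diallo et al.~\cite{DFR} gave a deterministic one with $O(\log p)$
communication steps on $p$ processors holding $\Omega(p)$ points each.

Jansson, Levcopoulos, and Lingas~\cite{JLL} replaced the randomness of
the input by \emph{weak smoothness}. This condition forbids, within
the unit square, an empty square of side $\ell$ at distance at most
$4\sqrt2\,\ell$ from an equal square with $n$ or more input points.
Under this condition, they constructed the Voronoi diagram within the
unit square and the dual Delaunay edges deterministically in
$O(\log n)$ rounds (Theorems~1 and~2 in~\cite{JLL}).\footnote{There is
also a later journal article on the subject~\cite{JLLPX}, which we
have not been able to consult. Our comparisons refer to~\cite{JLL}.}
Their protocol grows a quadtree in search of squares in which the
diagram can be computed exactly from $O(n)$ nearby points. On every
level, it sorts the points, answers counting queries about the
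surroundings of the active squares, delivers points to the finished
squares, rebalances the remaining ones, and removes duplicate edges.

We show that this search is unnecessary. In a weakly smooth set, any
two points whose regions are adjacent within the unit square are fewer
than $49n$ positions apart in one of $49$ linear orders, and these
orders do not depend on the input. Deleting other points cannot
destroy their adjacency. Hence, the Voronoi diagrams of overlapping
runs of $O(n)$ consecutive points reveal all true adjacencies. They
also suggest false ones, but these are few by planarity, and each of
them only adds a redundant half-plane to the description of a region.
The resulting protocol has two steps and takes $O(1)$ rounds. It needs
no tree, counting queries, or rebalancing, and the only distributed
result that it invokes is Lenzen's sorting theorem. The proof also
works with $2\sqrt2$ in place of $4\sqrt2$, and without the general
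position assumption of~\cite{JLL}.

Our orders are shifted Z-orders (Morton orders), a known tool for
proximity problems. Deterministic shifts of quadtrees were used by
Bern~\cite{B} and Chan~\cite{C98}, and they were combined with the
Z-order by Liao et al.~\cite{LLL} and Chan~\cite{C02}; see also the
locality-sensitive orderings in~\cite{CHJ}. Connor and Kumar~\cite{CK}
used the Z-order to build $k$-nearest neighbor graphs in parallel. The
form of shifting that we need, Lemma~\ref{lem:order}, is essentially
the three lattice theorem of Lerner and Nazarov
\cite[Theorem~3.1]{LN} with $7$ in place of $3$, and we include its
short proof. From~\cite{JLL} we take the ideas of applying smoothness
to nearby squares of a dyadic grid and of assembling regions by
sorting directed edges.

Section~2 collects the definitions and three elementary lemmata.
Section~3 gives the protocol and its analysis, and Section~4 comments
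on its cost and scope.

\section{Preliminaries}

Let $U=[0,1]^2$, and let $S\subset U$ be the input set of $n^2$
points, where $n\ge2$. We write $|pq|$ for the Euclidean distance
between $p$ and $q$.

For a finite set $X\subset U$ and $u\in X$, the \emph{region} of $u$
is the convex polygon
\[
V_X(u)=\{x\in U:\ |xu|\le |xv| \text{ for all } v\in X\}.
\]
It has nonempty interior, as it contains all points of $U$
sufficiently close to $u$. These regions form the \emph{Voronoi
diagram of $X$ within $U$}. A point $v\in X\setminus\{u\}$ is a
\emph{neighbor of $u$ in $X$} if a side of $V_X(u)$ lies on the
bisector of $u$ and $v$. This side is then the common edge of $V_X(u)$
and $V_X(v)$. Thus, the pairs of neighbors are the \emph{Delaunay
edges} dual to the edges of the diagram within $U$.\footnote{If no
four points are co-circular, one may also count the Voronoi edges that
touch $U$ in a single point, by calling $v$ a neighbor of $u$ whenever
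their bisector meets $V_X(u)$. All our statements and proofs remain
valid.} They form a planar graph, so Euler's formula gives the
following standard bound.

\begin{fact}[\cite{PS}]\label{fact:planar}
There are at most $3|X|$ unordered pairs of neighbors in $X$.
\end{fact}

\begin{lemma}\label{lem:subset}
Let $u\in X\subseteq S$.
\begin{enumerate}
\item[(a)] If $v\in X$ is a neighbor of $u$ in $S$, then it is a
neighbor of $u$ in $X$.
\item[(b)] If $X$ contains all neighbors of $u$ in $S$, then
$V_X(u)=V_S(u)$, and hence $u$ has the same neighbors in $X$ as in $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
By definition, $V_S(u)\subseteq V_X(u)$. This gives (a), since
$V_X(u)$ lies on one side of the bisector of $u$ and $v$. For (b),
note that every side of $V_S(u)$ lies on the perimeter of $U$ or on
the bisector of $u$ and a neighbor in $S$. So each of the half-planes
that support $V_S(u)$ along its sides contains $V_X(u)$. Their
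intersection is $V_S(u)$.
\qed
\end{proof}

We use the notion of smoothness from~\cite{JLL}. Squares are closed,
and the distance between two squares is the least distance between
their points.

\begin{definition}
A set of $N$ points in $U$ is \emph{$(\varepsilon,d)$-smooth} if there
are no two squares $Q,R\subseteq U$ of a common side length $\ell$, at
distance at most $d\ell$, such that $Q$ contains at least
$N^{\varepsilon}$ of the points and $R$ contains none.
\end{definition}

For $N=n^2$ and $\varepsilon=\frac12$, the threshold $N^\varepsilon$
equals $n$. Every $(\frac12,4\sqrt2)$-smooth set is also
$(\frac12,2\sqrt2)$-smooth. Next, we define our grids and orders.

\begin{definition}
Let $i\ge0$ be an integer and $h=2^{-i}$. The \emph{basic squares of
level $i$} are the $4^i$ squares of side $h$ that tile $U$. A
\emph{block of level $i$} is a set
\[
[kh,(k+7)h)\times[lh,(l+7)h),
\]
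where $k$ and $l$ are integers. It may extend beyond $U$.
\end{definition}

\begin{definition}
Fix $a,b\in\{0,\dots,6\}$. For a point $p=(p_1,p_2)$ and $i\ge0$, let
\[
z_i(p)=\bigl(\lfloor 2^i(p_1+a)/7\rfloor,\
\lfloor 2^i(p_2+b)/7\rfloor\bigr).
\]
The \emph{$(a,b)$-order} compares points lexicographically by their
sequences $z_0,z_1,\dots$
\end{definition}

Distinct points have distinct sequences, so this is a linear order.

\begin{lemma}\label{lem:order}
For every block $B$, there are $a,b\in\{0,\dots,6\}$ such that the
points of $S\cap B$ are consecutive when $S$ is sorted in the
$(a,b)$-order.
\end{lemma}
\begin{proof}
Let $B$ be given by $i,k,l$. Since $2^i$ is invertible modulo $7$, we
can choose $a,b$ so that $k+2^ia=7k'$ and $l+2^ib=7l'$ for some
integers $k',l'$. The condition $k\le 2^ip_1<k+7$ then reads
$7k'\le 2^i(p_1+a)<7k'+7$, and similarly for $p_2$. Thus, $p\in B$ if
and only if $z_i(p)=(k',l')$. Each term of the sequence determines the
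preceding one, by halving and rounding down. Hence, $B$ consists of
the points whose sequences have a certain prefix, and these are
consecutive in the lexicographic order.
\qed
\end{proof}

We rely on the following result of Lenzen (Theorem~4.5 in~\cite{L}).

\begin{fact}[\cite{L}]\label{fact:sort}
Suppose that each node of a congested clique with $m$ nodes holds $m$
keys of $O(\log m)$ bits, and that all keys are distinct. There is a
deterministic $O(1)$-round protocol after which, for every $j$, node
$j$ holds the keys of ranks $(j-1)m+1,\dots,jm$.
\end{fact}

We shall let each node see a little beyond its own part of the sorted
list. For a positive integer constant $c$, to \emph{$c$-sort} a list
of items means to sort it, cut it into $n$ consecutive, possibly
empty, \emph{batches} of $O(n)$ items, and give each node $j$ its
\emph{window}. The window consists of the $j$-th batch, the $cn$ items
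before it, and the $cn$ items after it, as far as they exist.

\begin{lemma}\label{lem:window}
If each node holds at most $cn$ items of $O(\log n)$ bits, where $c$
is a positive integer constant, then the items can be $c$-sorted
deterministically in $O(1)$ rounds, in any linear order fixed in
advance.
\end{lemma}
\begin{proof}
The key of an item is its rank among all $n^{O(1)}$ possible items,
followed by its node number and local index to break ties. Let each
node simulate $c$ consecutive nodes of a clique with $cn$ nodes, at a
constant slowdown. Fill up the simulated nodes with distinct dummy
keys larger than all real ones, and apply Fact~\ref{fact:sort}. Each
real node now holds $c^2n\ge cn$ consecutive keys, and its batch
consists of those that are not dummies.

It remains to copy the keys of every node $j$ to the nodes $j-1$ and
$j+1$, if they exist. For $n$ keys per node, this takes three rounds:
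node $j$ sends its $t$-th key to node $t$, which forwards it first to
$j-1$ and then to $j+1$. Do this $c^2$ times.
\qed
\end{proof}

\section{The sorting approach}

The first step of our protocol proposes neighbors for every point. The
second step brings all proposals for a point to one node, which
intersects the corresponding half-planes. Fix an integer constant $w$
such that the windows given by Lemma~\ref{lem:window} for $c=49$ have
at most $wn$ items, and let $C=49\cdot6w$.

\medskip
\noindent{\bf protocol} \textit{VOR-SORT}$(S)$

\noindent\emph{Input}: A $(\frac12,2\sqrt2)$-smooth set $S\subset U$
of $n^2$ points with $O(\log n)$-bit coordinates, $n$ at each node.

\noindent\emph{Output}: The regions $V_S(u)$ for $u\in S$, and the
pairs of neighbors in $S$.

\begin{enumerate}
\item For each $(a,b)\in\{0,\dots,6\}^2$, $49$-sort $S$ in the
$(a,b)$-order. After each sorting, every node records a
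\emph{candidate} $(u,v)$ for each point $u$ of its batch and each
neighbor $v$ of $u$ in its window.

\item $C$-sort the candidates lexicographically, keeping repetitions.
For each $u$, the node whose batch contains the first candidate of the
form $(u,\cdot)$ forms the set
\[
X_u=\{u\}\cup\{v:\ (u,v)\text{ is a candidate}\}.
\]
It outputs $V_{X_u}(u)$, and the pair $\{u,v\}$ for each neighbor $v$
of $u$ in $X_u$ that is lexicographically larger than $u$.
\end{enumerate}

Smoothness enters the analysis only through the next lemma.

\begin{lemma}\label{lem:block}
If $S$ is $(\frac12,2\sqrt2)$-smooth, then any two neighbors $u,v$ in
$S$ lie in a common block that contains fewer than $49n$ points of $S$.
\end{lemma}
\begin{proof}
Pick $x\in V_S(u)\cap V_S(v)$ and let $r=|xu|=|xv|$. No point of $S$
is at distance less than $r$ from $x$. Since $0<r\le\sqrt2$, there is
an integer $i\ge1$ such that $h=2^{-i}$ satisfies
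\[
\sqrt2\,h<r\le2\sqrt2\,h<3h.
\]
Let $R$ be a basic square of level $i$ containing $x$, and let $B$ be
the block of level $i$ with $R$ at its center. As $B$ extends $3h$
beyond each side of $R$, it contains $u$ and $v$.

The diameter of $R$ is $\sqrt2\,h<r$, so $R$ contains no point of $S$.
The set $B\cap U$ is covered by at most $49$ basic squares of level
$i$, each separated from $R$ by at most two rows and two columns, and
hence at distance at most $2\sqrt2\,h$ from $R$. By smoothness, each
of them contains fewer than $n$ points of $S$.
\qed
\end{proof}

\begin{lemma}\label{lem:correct}
If $S$ is $(\frac12,2\sqrt2)$-smooth, then VOR-SORT$(S)$ outputs
exactly the regions $V_S(u)$ and the pairs of neighbors in $S$, each
of them once.
\end{lemma}
\begin{proof}
Let $v$ be a neighbor of $u$ in $S$. By Lemmata~\ref{lem:block}
and~\ref{lem:order}, $u$ and $v$ are fewer than $49n$ positions apart
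in one of the sorted lists of Step~1. For this list, the node with $u$
in its batch has $v$ in its window. By Lemma~\ref{lem:subset}(a), it
records the candidate $(u,v)$.

Every $u\in S$ has a neighbor, because $V_S(u)\ne U$. So exactly one
node handles $u$ in Step~2, and $X_u$ contains all neighbors of $u$ in
$S$. The claim follows from Lemma~\ref{lem:subset}(b).
\qed
\end{proof}

\begin{lemma}\label{lem:time}
VOR-SORT$(S)$ takes $O(1)$ rounds, and each node outputs $O(n)$ pairs
and sides of regions.
\end{lemma}
\begin{proof}
Step~1 applies Lemma~\ref{lem:window} $49$ times. By
Fact~\ref{fact:planar}, a node records at most $6wn$ candidates for
each order, and so at most $Cn$ in total. Hence,
Lemma~\ref{lem:window} also applies in Step~2.

For each order, a point $u$ lies in just one batch, so there are at
most $49wn\le Cn$ candidates of the form $(u,\cdot)$. They are
consecutive after the sorting in Step~2. Therefore, the node with the
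first of them in its batch has all of them in its window. It
recognizes the first one by looking at the preceding item, if any.
The rest of Step~2 is local.

Finally, each pair or side that a node outputs can be charged to a
candidate in its window, except for at most four sides per region on
the perimeter of $U$. The window has $O(n)$ items, and the node
outputs $O(n)$ regions.
\qed
\end{proof}

Together, Lemmata~\ref{lem:correct} and~\ref{lem:time} prove the
following theorem, which contains Theorems~1 and~2 of~\cite{JLL}.

\begin{theorem}\label{theo:main}
Let $S$ be a set of $n^2$ points with $O(\log n)$-bit coordinates in
the unit square $U$, with $n$ points at each of the $n$ nodes of the
congested clique. Suppose that $S$ is $(\frac12,4\sqrt2)$-smooth, or
merely $(\frac12,2\sqrt2)$-smooth. Then the Voronoi diagram of $S$
within $U$ and the Delaunay edges dual to its edges can be constructed
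deterministically in $O(1)$ rounds. Each region is stored in full at
one node, and each node stores $O(n)$ edges.
\end{theorem}

\section{Final remarks}

Since a round carries at most $n^2$ messages, our protocol has message
complexity $O(n^2)$, compared with $O(n^2\log n)$ in~\cite{JLL}. The
hidden constants are large, and we have not tried to reduce them.

Like the theorems in~\cite{JLL}, Theorem~\ref{theo:main} concerns only
smooth sets and only the part of the diagram within $U$. Both
restrictions are used in Lemma~\ref{lem:block}. On an arbitrary set of
$n^2$ points with $O(\log n)$-bit coordinates in $U$, the protocol
still stops after $O(1)$ rounds, but its polygons are then only
guaranteed to contain the true regions.

\end{document}
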